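# An Optimum Choice of Tolerance Regions for the Generalized k-Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

The Patrick–Fischer rule partitions the observation space separately for each class into distribution-free tolerance regions, and compares the volumes of the regions that contain a candidate. Its authors left open how the regions should be chosen. We solve this problem, in the large sample limit and for zero–one loss, among Tukey constructions. These cut off shrinking regions one at a time, each holding a fixed number $v$ of observations, and use neither the prior probabilities nor the observations of other classes. The class densities are arbitrary.

We give a construction whose limiting risk is at most $\kappa_v$ times the Bayes risk for any number of classes, and prove that no construction of this kind has a smaller factor. The constant is explicit, and $\kappa_1=4-2\sqrt2$. For two classes the construction is also optimal at every pair of densities, when the risk is averaged over the priors with a specified weight. For every $v$, the constant $\kappa_v$ is strictly below the sharp two-class constant of the $(2v+1)$-nearest neighbor rule.

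## I. INTRODUCTION

A candidate $X\in\mathbb R^L$ belongs to class $\omega_i$ with known probability $P_i>0$, $i=1,\dots,M$, and then has an unknown density $f_i$. Independent training samples of sizes $n_1,\dots,n_M$ are available, and every error costs one unit. Put $p_i=P_if_i$ and $p^*=\max_i p_i$. The Bayes risk is $R^*=1-\int p^*$.

Patrick and Fischer [1] use the $i$-th sample to partition $\mathbb R^L$ into tolerance regions, each formed with $v$ observations. If $\Phi_i(x)$ is the volume of the region containing $x$, their rule chooses the class with the largest score

$$Z_i(x)=P_i\hat f_i(x),\qquad \hat f_i(x)=\frac{v}{(n_i+1)\Phi_i(x)}. \tag{1}$$

Their Theorem 1 asserts that (1) minimizes a conditional risk once the construction $\eta$ of the regions is given, assuming that each density is uniform on the relevant region. They add that the optimality of $\eta$ has not been established.

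They also treat balls centered at the candidate. For two classes, under a uniformity approximation, they find that the less likely class is chosen with limiting probability

$$\beta_v(\rho)=\Pr\{G>\rho G'\}=\Pr\{\mathrm{Bin}(2v-1,\,1/(1+\rho))\ge v\}. \tag{2}$$

Here $\rho\ge1$ is the ratio of the larger $p_i$ to the smaller, and $G,G'$ are independent Gamma variables of shape $v$. This is the performance of the $k$-nearest neighbor ($k$-NN) rule with $k=2v-1$, studied by Cover and Hart [2]. The sharp two-class bound on its limiting risk is $c_kR^*$, where

$$c_{2v-1}=1+\sup_{\rho\ge1}(\rho-1)\beta_v(\rho).$$

Devroye [3] proved that the limit exists for all distributions, and that for odd $k$

$$c_k\le1+(\alpha+o(1))/\sqrt k,\qquad \alpha=\max_{t>0}2t\Pr\{\mathcal N>t\}=0.3399\ldots, \tag{3}$$

with $\mathcal N$ standard normal and $\alpha$ best possible.

The regions themselves go back to Tukey [4], and Fraser [5] allowed each cut to depend on earlier cuts. Quesenberry and Gessaman [7] used them to control error probabilities. Histogram rules on such partitions are consistent under suitable conditions when $v\to\infty$; see Lugosi and Nobel [8] and [9, Chap. 21]. We know of no earlier determination of the risk of the partition rule (1) for fixed $v$, or of the best construction.

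This paper has two purposes. *First*, we find the limiting risk of (1) with no uniformity or continuity assumption. It is not given by (2). A region that contains the candidate is biased toward large coverage, as in the waiting time paradox [10], and the risk depends on how this bias is coupled between the classes.

*Second*, we find the best coupling and construct regions that attain it. Theorem 3 shows that this construction is optimal for rule (1) among the constructions of Section II. It also shows that (1) is the best symmetric decision rule for this construction. All statements about risk are limits, with a common fixed $v$.

Section II defines the constructions and Section III describes the estimates they produce. The new construction is in Section IV, its optimality in Section V, and the case $v=1$ in Section VI.

## II. DISTRIBUTION FREE TOLERANCE REGIONS

Consider one class, with density $f$, law $F$ and $n$ observations. Put $\Omega_1=\mathbb R^L$, $s=\lfloor n/v\rfloor$ and $m_j=n-(j-1)v$. At step $j=1,\dots,s$, choose a real Borel *ordering function* $\phi_j$ whose level sets have volume zero. Let $z_j$ be its $v$-th smallest value at the $m_j$ observations in $\Omega_j$, and set

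$$B_j=\{x\in\Omega_j:\phi_j(x)\le z_j\},\qquad \Omega_{j+1}=\Omega_j\setminus B_j .$$

The function $\phi_j$ may depend measurably on the sample sizes and on the *past*, that is, on the observations already removed from this class. It may not depend on the priors or on the observations of other classes. We put $\hat f=0$ on the leftover set $\Omega_{s+1}$ and on regions of infinite volume.

A choice of such rules for all classes and sample sizes is a *Tukey construction* $\eta$. All limits are taken as $N=\min_i n_i\to\infty$, with no condition on the ratios $n_i/n_j$. The construction is *local* if, for all densities, every class and every $\varepsilon>0$,

$$E\,F\Big(\bigcup\{B_j:\operatorname{diam}B_j>\varepsilon\}\Big)\to0 .$$

This weakens the requirement in [1] that the largest diameter tend to zero. We also allow Borel ordering functions, where [1] takes continuous ones.

We use the following classical facts [4, 5], which follow by induction on $j$. Given the past, the observations in $\Omega_j$ are an independent sample from $F$ conditioned on $\Omega_j$, and $F(B_j)/F(\Omega_j)$ has the law $Be(v,m_j-v+1)$. Consequently

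$$(F(B_1),\dots,F(B_s),F(\Omega_{s+1}))\overset{d}{=}(G_1,\dots,G_s,G_{s+1})\Big/\sum_jG_j, \tag{4}$$

where the $G_j$ are independent Gamma variables, of shape $v$ for $j\le s$ and of shape $n+1-sv$ for $j=s+1$.

For $x\in\Omega_j$ define

$$A_j(x)=m_j\frac{F\{x'\in\Omega_j:\phi_j(x')\le\phi_j(x)\}}{F(\Omega_j)},\qquad W_j=m_j\frac{F(B_j)}{F(\Omega_j)}.$$

For $x\in B_j$ write $A(x)=A_j(x)$ and $W(x)=W_j$. On the leftover set put $A=0$ and $W=1$. Thus $W(x)$ is the normalized coverage of the region containing $x$, and $A(x)$ is the coverage that the region had already acquired when it reached $x$. We call $A(x)$ the *age* of $x$.

## III. ESTIMATION

Let $G$ be a Gamma variable of shape $v$, with density $g$ and survival function $S$. Define

$$\Gamma_a=\text{the law of }G\text{ given }G>a,\qquad H(da)=v^{-1}S(a)\,da\quad(a\ge0).$$

The mixture $\int\Gamma_a\,H(da)$ has density $ug(u)/v$, so it is the Gamma law of shape $v+1$.

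**LEMMA 1.** *Consider one class of a local Tukey construction, and let $Y\sim F$ be independent of the sample.*

*(a) The law of $(Y,A(Y),W(Y))$ is within $o(1)$ in total variation of the law obtained by redrawing the last coordinate from $\Gamma_{A(Y)}$.*

*(b) The law of $(Y,A(Y))$ converges weakly to $F\otimes H$.*

*(c) $\hat f(Y)-vf(Y)/W(Y)\to0$ in probability, and $E\int_{\{f=0\}}\hat f\to0$.*

Thus the construction has no influence on the limiting law of the age, or on that of the coverage given the age. It can influence *which points receive which ages*. Call a law on $[0,\infty)^M$ with all marginals equal to $H$ a *coupling*. Let $R_n(\eta)$ be the error probability of (1), averaged over the training samples.

**THEOREM 1.** *Fix a local Tukey construction and arbitrary densities. Every sequence of sample sizes with $N\to\infty$ has a subsequence, and a measurable family of couplings $\pi_x$, for which the following holds for all positive priors. The pair $(X,(Z_i(X))_i)$ converges in law to*

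$$\big(X,\ (vp_i(X)/U_i)_i\big).$$

*Here $(A_1,\dots,A_M)$ has law $\pi_x$ given $X=x$, and the $U_i$ are independent with laws $\Gamma_{A_i}$ given $X$ and the ages. Moreover,*

$$R_n(\eta)\to R^*+\int\sum_{k=1}^M\big(p^*(x)-p_k(x)\big)\Pr\Big\{\frac{p_k(x)}{U_k}=\max_i\frac{p_i(x)}{U_i}\,\Big|\,X=x\Big\}\,dx. \tag{5}$$

Lemma 1 and Theorem 1 are proved in Appendix I. Formula (2) corresponds to all ages being zero, which cannot happen for these partitions. Independent ages make the $U_i$ independent Gamma variables of shape $v+1$, and so give the $(2v+1)$-NN risk for two classes.

## IV. DECISION RULES AND IMPLEMENTATION

We now show that a coupling can be prescribed without knowledge of the densities. The idea is to give each point a label in advance, and to grow each region through labels that match its current age.

Fix a coupling $\pi$, and let $h=1/\lfloor N^{1/(4L)}\rfloor$. Divide the box $[-1/(2h),1/(2h))^L$ into $q=h^{-2L}\le\sqrt N$ cubes of side $h$, listed lexicographically. Choose a Borel map $(\ell_1,\dots,\ell_M,y)$ on the unit cube that carries Lebesgue measure to $\pi\otimes\mathrm{Uniform}[0,1]$. Copy it to every cube by translation and scaling. Call $\ell_i(x)$ the *label* of $x$ for class $i$, and $y(x)$ its *depth*.

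Each class is processed separately, and we drop its index. The *current cube* $Q$ is the first cube whose unremoved part has positive volume. When $Q$ becomes current, all observations in earlier cubes belong to the past. We may therefore put

$$r=\max\{1,\ v^{-1}\times(\text{number of observations in the cube preceding }Q)\},$$

with $r=1$ for the first cube.

Each step has a *stopping label* $\zeta$, defined below. Let $C(a)$ be the number of earlier steps, made while $Q$ was current, that had $\zeta>a$. The *current layer* is

$$\Lambda=\{x\in Q:\ C(\ell(x))\le rS(\ell(x))\,y(x)<C(\ell(x))+1\}. \tag{6}$$

The unremoved points are ordered as follows:

1. the points of $\Lambda$, by increasing label;
2. the other points of $Q$, by decreasing depth;
3. the later cubes in turn, each by decreasing depth;
4. all remaining points, by their first coordinate.

This order is represented by a real Borel function with null level sets. Cut at the $v$-th observation. If that observation lies in $\Lambda$, let $\zeta$ be its label, and otherwise let $\zeta=\infty$. Once all cubes are exhausted, use the fourth ordering alone. Denote this construction by $\eta_\pi$.

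**THEOREM 2.** *For every coupling $\pi$, the construction $\eta_\pi$ is a local Tukey construction. For all densities and positive priors, the conclusions of Theorem 1 hold for it along the whole sequence, with $\pi_x=\pi$.*

The proof is in Appendix II. The *synchronized construction* $\eta^\circ$ is the case $\ell_1=\dots=\ell_M$, in which all classes have the same limiting age. Write $R^\circ$ for its limiting risk.

## V. THEORETICAL PERFORMANCE

For $\rho\ge1$ define

$$\theta_v(\rho)=\int(\Gamma_a\otimes\Gamma_a)\{u>\rho u'\}\,H(da)=\frac1v\int_0^\infty g(t)S(\rho t)\int_0^t\frac{da}{S(a)}\,dt,$$

$$\kappa_v=1+\sup_{\rho\ge1}(\rho-1)\theta_v(\rho). \tag{7}$$

The next inequality singles out the synchronized coupling, simultaneously for every $\rho$.

**LEMMA 2.** *Let $A_1,A_2$ have law $H$ and any joint law. Given them, let $U_1,U_2$ be independent with laws $\Gamma_{A_1},\Gamma_{A_2}$. Then for every $\rho>1$,*

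$$\Pr\{U_1>\rho U_2\}+\Pr\{U_2>\rho U_1\}\ge2\theta_v(\rho),$$

*with equality if and only if $A_1=A_2$ almost surely.*

*Proof.* Consider the symmetric bilinear form

$$K(\mu,\mu')=(\mu\otimes\mu')\{1/\rho\le u/u'\le\rho\}.$$

Fix $a<b$, and let $\mu$ be the law of $G$ given $a<G\le b$. Put $\xi=\mu[b/\rho,b]$ and $\xi'=\Gamma_b[b,\rho b]$.

Points on opposite sides of $b$ can be within a factor $\rho$ of each other only if they lie in these two intervals. Hence $K(\mu,\Gamma_b)\le\xi\xi'$. Any two points of one such interval are within a factor $\rho$. Hence $K(\mu,\mu)\ge\xi^2$ and $K(\Gamma_b,\Gamma_b)>\xi'^2$, the latter strictly because $\Gamma_b$ has mass beyond $\rho b$. Therefore

$$K(\mu-\Gamma_b,\mu-\Gamma_b)>(\xi-\xi')^2\ge0 .$$

Since $\Gamma_a-\Gamma_b=(1-S(b)/S(a))(\mu-\Gamma_b)$, we obtain

$$2K(\Gamma_a,\Gamma_b)<K(\Gamma_a,\Gamma_a)+K(\Gamma_b,\Gamma_b)\qquad(a\ne b).$$

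Integrate against the law of $(A_1,A_2)$, and use $\int K(\Gamma_a,\Gamma_a)H(da)=1-2\theta_v(\rho)$. ∎

Taking independent ages gives

$$\theta_v(\rho)<\beta_{v+1}(\rho)\qquad(\rho>1). \tag{8}$$

In particular $\theta_v(\rho)=O(\rho^{-v-1})$. As $\theta_v$ is continuous and positive, the supremum in (7) is attained at some $\rho>1$.

A randomized decision function of the scores is *symmetric* if permuting the scores permutes the decision probabilities in the same way. Call it *regular* if it is continuous at almost every point of each face $\{z:z_i>0\text{ exactly for }i\in I\}$, $I\neq\emptyset$.

**THEOREM 3.** *Fix $v\ge1$, $L\ge1$, $M\ge2$, and any sequence of sample sizes with $N\to\infty$.*

*(a) For all densities and positive priors, $R^\circ\le\kappa_vR^*$.*

*(b) For every local Tukey construction $\eta$ there are densities and positive priors with $R^*>0$ and $\limsup R_n(\eta)\ge\kappa_vR^*$.*

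*(c) Let $M=2$, and regard the risks as functions of $P=P_1$. For every pair of densities and every local Tukey construction $\eta$,*

$$\int_0^1\frac{\limsup R_n(\eta)-R^*}{[P(1-P)]^{3/2}}\,dP\ \ge\ \int_0^1\frac{R^\circ-R^*}{[P(1-P)]^{3/2}}\,dP,$$

*and the right side is finite.*

*(d) For all densities and positive priors, every regular symmetric decision function of the scores of $\eta^\circ$ has limiting risk at least $R^\circ$.*

Part (d) is a large sample counterpart of Theorem 1 of [1] that needs no uniformity. It is proved in Appendix III. Parts (a)–(c) answer the question about $\eta$.

*Proof of (a).* Fix $x$, and let class $j$ attain $p^*(x)$. A class $k\ne j$ with $p_k>0$ can win in (5) only if $U_j\ge(p_j/p_k)U_k$. This event has probability $\theta_v(p_j/p_k)$. A class with $p_k=0$ never wins. The integrand of (5) is thus at most

$$\sum_{k\ne j,\ p_k>0}(p_j-p_k)\,\theta_v(p_j/p_k)\le(\kappa_v-1)\sum_{k\ne j}p_k .$$

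The last sum is $\sum_kp_k-p^*$, whose integral is $R^*$. ∎

*Proof of (b).* Let $\rho$ attain the supremum in (7). Let $f_1=f_2$ be uniform on a cube, and put any other classes on further disjoint cubes. Consider the two problems with $(P_1,P_2)=(\rho t,t)$ and $(P_1,P_2)=(t,\rho t)$, for a suitable $t>0$ and the same other priors. Both have $R^*=t$.

Theorem 1 gives one subsequence and one family $\pi_x$ for both problems. By (5) and Lemma 2, their limiting excess risks add up to at least $2(\rho-1)t\,\theta_v(\rho)=2(\kappa_v-1)R^*$. One of them is therefore at least $(\kappa_v-1)R^*$. ∎

*Proof of (c).* Pass to the subsequence of Theorem 1, which serves for all $P$. The upper limit is at least the limit (5). Points with $f_1f_2=0$ contribute nothing to the excess risk. At any other point $x$, substitute $\tau=\log(p_1(x)/p_2(x))$ for $P$. Then

$$\frac{|p_1-p_2|\,dP}{[P(1-P)]^{3/2}}=2\sqrt{f_1f_2}\,|\sinh(\tau/2)|\,d\tau .$$

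The less likely class wins when $U_1>e^\tau U_2$ if $\tau>0$, and when $U_2>e^{-\tau}U_1$ if $\tau<0$. By Tonelli's theorem, the weighted integral of the limiting excess risk is

$$2\int\sqrt{f_1f_2}\int_0^\infty\sinh(\tau/2)\,\Pr\{|\log(U_1/U_2)|>\tau\mid X=x\}\,d\tau\,dx .$$

By Lemma 2 the probability is at least $2\theta_v(e^\tau)$, with equality for $\eta^\circ$. Finiteness in that case follows from (8). ∎

For two classes, the limiting excess risk of $\eta^\circ$ is $\int|p_1-p_2|\,\theta_v(\rho(x))\,dx$, where $\rho(x)=p^*/\min(p_1,p_2)$. That of the $(2v+1)$-NN rule, trained on a sample from the mixture, is the same integral with $\beta_{v+1}$ in place of $\theta_v$ [2, 3]. Thus (8) gives the following comparison.

**COROLLARY.** *For two classes, $R^\circ$ is at most the limiting risk of the $(2v+1)$-NN rule. The inequality is strict whenever $\{p_1p_2>0,\ p_1\ne p_2\}$ has positive volume. Moreover, $\kappa_v<c_{2v+1}\le c_{2v-1}$ for every $v$.*

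For large $v$ the gain is of lower order. Appendix III shows that

$$\sqrt{2v}\,(\kappa_v-1)\to\alpha. \tag{9}$$

By Theorem 3(b), no local Tukey construction used with (1) can therefore improve Devroye's leading constant.

## VI. EXAMPLE

Let $v=1$. Then $H$ is the standard exponential law, and $\Gamma_a$ is that law shifted by $a$. Hence

$$\theta_1(\rho)=\int_0^\infty\frac{e^{-(\rho-1)a}}{1+\rho}\,e^{-a}\,da=\frac1{\rho(\rho+1)} .$$

The maximum in (7) occurs at $\rho=1+\sqrt2$, and

$$\kappa_1=4-2\sqrt2=1.1715\ldots .$$

For two classes, let $t\le1/2$ be the smaller posterior probability at the candidate. With one observation per region, the limiting performance is as follows.

| Regions | Error probability at the candidate | Sharp factor |
|---|---|---|
| Balls about the candidate [1] (1-NN) | $2t(1-t)$ | $2$ |
| Partitions with independent ages (3-NN) | $t+(1-2t)t^2(3-2t)$ | $1.3155\ldots$ |
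| Synchronized partitions | $t+(1-2t)t^2/(1-t)$ | $1.1715\ldots$ |

The last factor holds for any number of classes. It is smaller even than the two-class factor of the 7-NN rule, since

$$c_7\ge1+\beta_4(2)=1+379/2187>1.173 .$$

## CONCLUSIONS

For a local Tukey construction, the limiting risk of the Patrick–Fischer rule is governed by the coupling of the ages. Equal ages are optimal in the senses of Theorem 3. They can be achieved for all densities without exchanging observations between the classes.

The lower bounds concern regions cut off one at a time. They do not cover recursive subdivision in the manner of Fraser [6], as in Example 4 of [1], or regions assembled from several cuts. No finite sample bound is claimed. Nor is $\eta^\circ$ offered as a practical substitute for consistent rules with $v\to\infty$.

## APPENDIX I. Limiting Law of the Scores

*Proof of Lemma 1.* Let $b_m$ be the density of $m$ times a $Be(v,m-v+1)$ variable, and let $S_m$ be its survival function. We have $b_m\to g$ pointwise and $\int ub_m(u)\,du=mv/(m+1)\to v$. Scheffé's lemma gives

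$$\epsilon_m:=\int_0^\infty u\,|b_m(u)-g(u)|\,du=\int_0^\infty\!\!\int_a^\infty|b_m-g|\,du\,da\to0 .$$

Put $\gamma_j=F(\Omega_j)/m_j$. By (4), $E\gamma_j=(m_j+1)/(m_j(n+1))\le2/(n+1)$. Hence

$$\sum_jE\gamma_j\le2,\qquad \sum_j\epsilon_{m_j}E\gamma_j\to0 . \tag{10}$$

Given the past at step $j$, three facts hold:

- $A_j$ carries the restriction of $F$ to $\Omega_j$ to $\gamma_j$ times Lebesgue measure on $[0,m_j]$.
- $W_j$ has density $b_{m_j}$.
- $B_j=\{A_j\le W_j\}$ up to an $F$-null set.

The leftover set has expected coverage at most $v/(n+1)$ and will be ignored.

PART 1. Let $\psi(x,a,u)$ be measurable with $|\psi|\le1$, and put $\bar\psi(x,a)=\int\psi(x,a,u)\Gamma_a(du)$. Step $j$ contributes to $E[\psi(Y,A(Y),W(Y))-\bar\psi(Y,A(Y))]$ the amount

$$E\int_{\Omega_j}F(dx)\int_{A_j(x)}^\infty\big[\psi(x,A_j(x),u)-\bar\psi(x,A_j(x))\big]\,b_{m_j}(u)\,du .$$

With $g$ in place of $b_{m_j}$, the inner integral vanishes. The contribution is therefore at most $2\epsilon_{m_j}E\gamma_j$ in absolute value. Now (10) proves (a).

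PART 2. Let $\chi$ be bounded and measurable with $\int\chi\,dH=0$. Then $|\int\chi S_m|\le\|\chi\|_\infty\epsilon_m$. If the $w_j$ are uniformly bounded and $w_j$ is determined by the past at step $j$, then (10) gives

$$E\sum_jw_j\int_{B_j}\chi(A_j)\,dF=\sum_jE[w_j\gamma_j]\int\chi S_{m_j}\to0 . \tag{11}$$

Let $w$ be bounded and Lipschitz, and fix $\delta>0$. Take $w_j$ to be the $F$-average of $w$ over $\{x\in\Omega_j:A_j(x)\le\delta\}$. If $W_j>\delta$, this set lies in $B_j$, so $|w-w_j|\le\mathrm{Lip}(w)\operatorname{diam}B_j$ on $B_j$. The regions with $W_j\le\delta$ have total expected coverage at most $2\delta$, by (10).

Locality and (11), followed by $\delta\to0$, now give

$$E[w(Y)\chi(A(Y))]\to0 . \tag{12}$$

This proves (b). By approximation, (12) extends to every $w\in L^1(F)$. Parts (a) and (b) also show that the law of $W(Y)$ tends to the Gamma law of shape $v+1$.

PART 3. Let $\bar f=F(B_j)/\operatorname{vol}B_j$ on $B_j$, and $\bar f=0$ on the leftover set. We claim that $E\|\bar f-f\|_1\to0$.

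Choose a continuous, compactly supported $\tilde f$ with $\|f-\tilde f\|_1\le\delta$. Averaging is an $L^1$ contraction. So the regions of diameter at most $\varepsilon\le1$ contribute at most $2\delta$, plus the modulus of continuity of $\tilde f$ at $\varepsilon$ times the volume of the unit neighborhood of its support. The other regions contribute at most twice their coverage. Locality proves the claim, and hence $\bar f(Y)/f(Y)\to1$ in probability.

By (4) and the law of large numbers, $\max_j|nF(\Omega_j)-m_j|=o_P(n)$. The steps with $m_j<\delta n$ have total expected coverage at most $\delta+o(1)$. Thus, if $j(Y)$ is the step that removes $Y$,

$$n\gamma_{j(Y)}\to1\quad\text{in probability.} \tag{13}$$

On $B_j$ we have $\hat f=v\bar f/((n+1)\gamma_jW_j)$, which gives the first assertion of (c).

A Gamma variable of shape $v+1$ has reciprocal mean $1/v$. Fatou's lemma therefore gives

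$$\liminf E\int_{\{f>0\}}\hat f=\liminf E[\hat f(Y)/f(Y)]\ge1 .$$

Since $\int\hat f\le sv/(n+1)\le1$, the second assertion follows. ∎

*Proof of Theorem 1.* First give $X$ the density $f_0=M^{-1}\sum_if_i$. Let $(A^{(i)}(x),W^{(i)}(x))$ be the age and normalized coverage for class $i$. Where $f_i(x)=0$, replace this pair by an independent pair with law $H(da)\Gamma_a(du)$.

On $\{f_i>0\}$, the law of $X$ is absolutely continuous with respect to that of class $i$. Hence (12) shows that the law of $(X,A^{(i)}(X))$ tends to $\mathrm{law}(X)\otimes H$. By tightness, $X$ and the $M$ ages converge jointly along a subsequence. Disintegrating the limit gives the couplings $\pi_x$.

Lemma 1(a) says that the total variation error at a fixed $x$ tends to zero in mean under the law of class $i$. Being bounded, it also does so under $f_0$. For fixed $x$ the $M$ pairs are independent, because they come from independent samples. So, at a total variation cost $o(1)$, all the $W^{(i)}(X)$ may be redrawn independently from the laws $\Gamma_{A^{(i)}(X)}$. Since $a\mapsto\Gamma_a$ is continuous, the ages and coverages converge jointly with $X$ to the stated $(A_i,U_i)_i$.

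The law of $X$ is fixed. By Lusin's theorem, any finite list of measurable functions of $X$ may therefore be adjoined to this convergence. Passing to other priors multiplies the law of $X$ by the bounded function $\sum_ip_i/f_0$. The convergence thus persists with the same $\pi_x$.

Lemma 1(c) gives $Z_i(X)-vp_i(X)/W^{(i)}(X)\to0$ in probability, both on $\{f_i>0\}$ and on $\{f_i=0\}$. This proves the convergence of the scores, jointly with $(p_i(X))_i$.

Given $X$ and the scores, the error probability is $1-p_k(X)/\sum_ip_i(X)$, where $k$ is the chosen class. The limiting scores have a unique maximum almost surely. The continuous mapping theorem yields (5). ∎

## APPENDIX II. Attainment of a Coupling

We prove Theorem 2. The rules of Section IV use only the sample sizes and the past, so they form a Tukey construction. Fix one class. The main task is to show that

$$A(Y)-\ell(Y)\to0\quad\text{in probability.} \tag{14}$$

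PART 1. *Locality.* Put $V_j=nF(B_j)$. By (4), $\max_jV_j=O_P(\log n)$. A region not contained in one cube either exhausts the current cube or is cut after the box is exhausted. There are at most $q\le\sqrt n$ regions of the first kind. Those of the second kind lie outside the box, up to null sets. The total coverage of both kinds tends to zero, and $h\to0$. This proves locality.

PART 2. *Good cubes.* Define $r=r_Q$ for every cube by the formula of Section IV. Put $\lambda_Q=r_Qv/\operatorname{vol}Q$, and let $\nu_Q$ be the number of observations in $Q$. Write $Q^-$ for the predecessor of $Q$. We use three estimates:

$$\sum_Q\int_Q\Big|f-\frac{F(Q)}{\operatorname{vol}Q}\Big|\to0,\qquad \sum_Q|F(Q)-F(Q^-)|\to0,\qquad \sum_QE|\nu_Q-nF(Q)|\le\sqrt{qn}.$$

The first is $L^1$ approximation by averages. The second is continuity of translation in $L^1$; the cubes at the ends of rows recede to infinity and have total probability $o(1)$. The third follows from the Cauchy–Schwarz inequality. Together they give

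$$\sum_Q\Big(\int_Q|nf-\lambda_Q|+|\nu_Q-r_Qv|\Big)=o_P(n). \tag{15}$$

Let $\delta_n\to0$ sufficiently slowly. Call $Q$ *good* if

$$r_Q\ge n^{1/3},\qquad \int_Q|nf-\lambda_Q|\le\delta_nr_Q,\qquad |\nu_Q-r_Qv|\le\delta_nr_Q .$$

By (15) and $qn^{1/3}=o(n)$, the sum of $r_Q$ over the other cubes is $o_P(n)$. By (15) again, the good cubes have total $F$-probability $1-o_P(1)$.

We work on the following event, whose probability tends to one. All $V_j$ are at most $n^{1/4}$. Also, in every run of at least $n^{1/4}$ consecutive indices, the mean and the empirical distribution function of the $V_j$ are uniformly within $\delta_n$ of those of $G$. This follows from (4), the Dvoretzky–Kiefer–Wolfowitz and Chernoff inequalities, and a union bound over at most $n^2$ runs. Error terms below are uniform over good cubes on this event.

PART 3. *Layers in a good cube.* Fix $0<\varepsilon<1/2$. Choose $a^*$ so large that

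$$H[0,a^*]>1-\varepsilon,\qquad E[G;\,G\ge a^*]<\tfrac12v\varepsilon H[0,a^*]. \tag{16}$$

Let $Q$ be good. Call $\lambda_Q$ times the volume of a subset of $Q$ its *size*, so that $Q$ has size $rv$.

At most one region enters $Q$ before $Q$ becomes current. It removes at most $v$ observations, and its part in $Q$ has size at most $n^{1/4}+\delta_nr=o(r)$. For large $n$, enough observations remain for the next $J=\lfloor(1-\varepsilon)r\rfloor$ regions to lie in $Q$. In the rest of this part, $j$ ranges over this run.

Let $\hat V_j$ be the size of $B_j$, and put $e_j=\int_{B_j}|nf-\lambda_Q|$. Then $|\hat V_j-V_j|\le e_j$ and $\sum_je_j\le\delta_nr$. The empirical law of the $\hat V_j$ thus converges to that of $G$, and so does its mean. Consequently, uniformly in $a$,

$$\begin{aligned}
r^{-1}\#\{j:\hat V_j\ge a\}&\to(1-\varepsilon)S(a),\\
r^{-1}\textstyle\sum_j\hat V_j\mathbf 1\{\hat V_j\ge a^*\}&\to(1-\varepsilon)E[G;\,G\ge a^*],\\
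r^{-1}\textstyle\sum_j\min(\hat V_j,a^*)&\to(1-\varepsilon)vH[0,a^*].
\end{aligned} \tag{17}$$

The ordering shows, by induction, that before each step the removed part of $Q$ has the form $D\cup\{y\ge y^*\}$ up to null sets, where

$$D=\{rS(\ell)y<C(\ell)\}.$$

The level $y^*$ starts at 1. It is lowered only by the entering region and by steps with $\zeta=\infty$. Call a step *full* if, just before it,

$$\frac{C(a)+1}{rS(a)}\le1-\frac\varepsilon2\le y^*\qquad\text{for all }a\le a^* .$$

In a full step, for each $a\le a^*$, the set $\Lambda\cap\{\ell\le a\}$ is entirely unremoved. Its size is

$$rv\int_0^a\frac{H(db)}{rS(b)}=a. \tag{18}$$

So $\zeta>a$ implies $\hat V_j\ge a$, and the part of $B_j$ in $\Lambda\cap\{\ell\le a^*\}$ has size $\min(\hat V_j,a^*)$.

We claim that for large $n$ all $J$ steps are full. Consider a step, and suppose that all earlier steps of the run were full. For $a\le a^*$ we then have $C(a)\le\#\{j:\hat V_j\ge a\}$. Since $S(a^*)>0$, the first line of (17) gives

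$$\frac{C(a)+1}{rS(a)}\le1-\varepsilon+o(1)<1-\frac\varepsilon2 .$$

In particular, $D$ is disjoint from $T=\{\ell\le a^*,\ y>1-\varepsilon/2\}$, a set of size $\frac12rv\varepsilon H[0,a^*]$.

Steps with finite $\zeta$ have removed only points of $D$. If $y^*<1-\varepsilon/2$, all of $T$ must therefore have been removed by the entering region and by earlier steps with $\zeta=\infty$. These steps have $\hat V_j\ge a^*$. By the second line of (17), the total size so removed is at most $r(E[G;G\ge a^*]+o(1))$. This contradicts (16), and the claim follows.

PART 4. *Ages match labels.* Consider the points that the run removes from its layers and whose labels are at most $a^*$. By the third line of (17), they fill a fraction at least $(1-\varepsilon)^2-o(1)$ of $Q$.

For such a point $x\in B_j$, the part of $B_j$ preceding $x$ has size $\ell(x)$, by (18). Its probability is $\gamma_jA(x)$. Hence

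$$|n\gamma_jA(x)-\ell(x)|\le e_j .$$

At most $\delta_nr/\varepsilon$ regions have $e_j>\varepsilon$, and each contains such points of size at most $a^*$. So $|n\gamma_jA(x)-\ell(x)|\le\varepsilon$ on a fraction at least $1-2\varepsilon-o(1)$ of $Q$. Since $Q$ is good, the same fraction holds for $F$-probability. Sum over the good cubes, use (13) and the tightness of $A(Y)$, and let $\varepsilon\to0$. This proves (14).

Finally, the density of $X$ differs by $o(1)$ in $L^1$ from its averages over the cubes. Under the averaged density, the label vector has law $\pi$ and is independent of the cube. Since the cubes shrink, the law of $(X,\ell_1(X),\dots,\ell_M(X))$ tends to $\mathrm{law}(X)\otimes\pi$.

By (14), labels may be replaced by ages for every class with $f_i(X)>0$. The other classes have limiting score zero whatever their ages. Thus every subsequential limit of the scores in Theorem 1 is the one given by $\pi_x=\pi$. ∎

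## APPENDIX III. Symmetric Decisions and Large v

*Proof of Theorem 3(d).* The argument is the selection principle of Bahadur and Goodman [11], applied conditionally on the age.

Given $X$, the positive limiting scores have a joint density. By regularity and Theorem 2, the risk converges to the risk computed from the limiting scores. Condition on $X=x$ and on the common age $a$, and let $I=\{i:p_i(x)>0\}$. It suffices to show that choosing the largest score maximizes the expected value of $p_k(x)$, where $k$ is the chosen class.

For $i\in I$, the logarithms of the scores are independent with densities $\varphi(t-\log p_i)$. Here $\varphi(t)$ is proportional to $\exp(-vt-ve^{-t})$ on $\{t<\log(v/a)\}$ and is zero elsewhere, so $\varphi$ is log-concave.

Condition further on their ordered values $t_1>t_2>\cdots$. A symmetric function picks the class of rank $l$ with a probability depending only on these values. Picking a class outside $I$ gains nothing. An assignment $\sigma$ of classes to ranks has conditional probability proportional to

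$$w(\sigma)=\prod_l\varphi(t_l-\log p_{\sigma(l)}).$$

Let $\sigma'$ be obtained from $\sigma$ by exchanging ranks 1 and $l$. Log-concavity gives

$$(p_{\sigma(1)}-p_{\sigma(l)})\,(w(\sigma)-w(\sigma'))\ge0 .$$

Summing over these pairs shows that rank 1 has at least the expected gain of rank $l$. ∎

*Proof of (9).* The upper bound follows from $\kappa_v<c_{2v+1}$ and (3). For the lower bound put $a_v=v-v^{2/3}$. Then $S(a_v)\to1$, and

$$H(a_v,\infty)=E(G-a_v)_+/v\to0 .$$

So, outside a set of ages of vanishing $H$-probability, $\Gamma_a$ is uniformly within $o(1)$ of $\Gamma_0$ in total variation. For fixed $t>0$ and $\rho=1+t\sqrt{2/v}$, the central limit theorem gives

$$\theta_v(\rho)=\beta_v(\rho)+o(1)\to\Pr\{\mathcal N>t\}.$$

Hence $\liminf\sqrt{2v}\,(\kappa_v-1)\ge2t\Pr\{\mathcal N>t\}$. Maximizing over $t$ completes the proof. ∎
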